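\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{On the degeneracy of U-statistics for associated random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Central limit theorems for U-statistics of a stationary associated sequence need the limiting variance to be positive. We ask when association guarantees this. Fix the marginal law. If the Hoeffding projection is monotone, the limiting variance is at least its value under independence. We show that in every other case it can be arbitrarily small. Under a regularity condition it can be exactly zero while the covariances decay exponentially. In particular, Gini's mean difference can converge at rate $n$ for associated observations with a uniform, exponential or normal marginal. We find its limit law, and prove that sufficiently fast exponential decay of the covariances excludes this behavior.
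\end{abstract}

\noindent\textbf{Keywords}: {\it Associated random variables; Coboundary; Gini's mean difference; Hardy-Krause variation; Limiting variance; U-statistics.}

\section{Introduction}

This paper examines when the limiting variance of a U-statistic of associated observations can vanish. We first recall the notion of dependence involved.

\begin{definition}
(Esary et al. (1967)) A family of random variables is associated if $\Cov(g(\mathbf X),\tilde g(\mathbf X))\ge0$ for each finite vector $\mathbf X$ drawn from it and all bounded, coordinate-wise nondecreasing $g$ and $\tilde g$.
\end{definition}

Throughout, $\{X_j,j\in\mathbb Z\}$ is strictly stationary with marginal distribution function $F$. For a symmetric kernel $\rho$, put
\[
U_n=\binom n2^{-1}\sum_{1\le i<j\le n}\rho(X_i,X_j),\qquad \rho_1(x)=\int\rho(x,y)\,dF(y),\qquad\theta=\int\rho_1\,dF.
\]
Write $h^{(1)}=\rho_1-\theta$ and $h^{(2)}(x,y)=\rho(x,y)-\rho_1(x)-\rho_1(y)+\theta$. If $H_n^{(2)}$ denotes the U-statistic with kernel $h^{(2)}$, Hoeffding's decomposition reads
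\[
U_n=\theta+\frac2n\sum_{j=1}^nh^{(1)}(X_j)+H_n^{(2)}.\tag{1.1}
\]
Asymptotic normality of $U_n$ under association has been studied by Dewan and Prakasa Rao (2002), Beutner and Z\"ahle (2012), and Garg and Dewan (2015, 2018a, 2018b). The limiting variance of $\sqrt n(U_n-\theta)$ is $4\sigma_U^2$, where
\[
\sigma_U^2=\sum_{j\in\mathbb Z}\Cov(\rho_1(X_0),\rho_1(X_j)).\tag{1.2}
\]

Garg and Dewan (2015) assume $\sigma_U^2>0$ in their Theorem 3.3, on kernels of bounded Hardy-Krause variation. Their Theorem 4.1, on Gini's mean difference, divides by $\sigma_U$ without that assumption. One might expect it to be automatic, since positive dependence inflates the variance of every monotone average. It inflates the variance of every average if the sequence is jointly Gaussian, as the Hermite expansion shows. For Gini's kernel, however, $\rho_1$ is not monotone. This suggests the following question, which we have not found treated in the literature.

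\begin{quote}
\emph{Given the marginal $F$ and the kernel $\rho$, does association force $\sigma_U^2>0$? More generally, which limiting variances does it allow?}
\end{quote}

We treat several statistics at once. For $f:\R\to\R^d$ with $\int|f|^2dF<\infty$, let
\[
\Sigma_f=\lim_{n\to\infty}\frac1n\Var\Big(\sum_{j=1}^nf(X_j)\Big),\qquad \varphi(u)=f(F^{-1}(u))-\int f\,dF,\quad 0<u<1.\tag{1.3}
\]
Here $\Sigma_f$ is a $d\times d$ matrix, defined when the limit exists, and $F^{-1}$ is the quantile function. For $d=1$ we write $\sigma_f^2$.

\begin{definition}
A vector $c\ne0$ is a monotone direction of $f$ if $c\cdot\varphi$ agrees almost everywhere with a nondecreasing function, possibly constant. Equivalently, $c\cdot f$ is nondecreasing on a set of $F$-measure one. When $d=1$, we call $f$ monotone if it has a monotone direction.
\end{definition}

\begin{definition}
The function $f$ is regular if $\varphi$ is locally absolutely continuous on $(0,1)$, is continuously differentiable outside a finite set, and
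$\tilde\varphi(u)=\int_{1/2}^u|\varphi'(v)|\,dv$ satisfies $\int_0^1e^{t|\tilde\varphi(u)|}du<\infty$ for some $t>0$.
\end{definition}

Our answer is that, in the absence of a monotone direction, association places no restriction on $\Sigma_f$. The attainable matrices are then dense in the nonnegative definite matrices (Theorem 3.1). For regular $f$, all of them are attained, including zero, by sequences whose dependence decays exponentially (Theorem 3.5). For Gini's kernel, exponential decay is the exact scale at which degeneracy appears (Theorem 4.1).

The closest earlier work is on the coboundary equation. Kwapie\'n (1984) and Adams and Rosenblatt (2023) start from a mean zero function and construct a measure preserving transformation for which its partial sums telescope. Positive dependence is not required there. We need the resulting sequence to be associated and to have rapidly decaying covariances, and we construct it by a monotone feedback scheme.

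Section 2 collects the tools. Section 3 contains the general results, including the limit law of $n(U_n-\theta)$ for kernels of bounded Hardy-Krause variation. Section 4 applies them to Gini's mean difference and other measures of dispersion.

\section{Preliminaries}

We record four known results and two elementary lemmas. The constants $C<\infty$ and $\kappa\in(0,1)$ may change from line to line.

\begin{lemma}
(Esary et al. (1967)) Coordinate-wise nondecreasing functions of independent random variables are associated. Association is preserved by nondecreasing transformations and by convergence in distribution.
\end{lemma}

\begin{lemma}
(Newman (1984)) Let $\mathbf X=(X_1,\dots,X_n)$ be associated and square integrable. If $g$ and $\tilde g$ are real functions, Lipschitz in the $i$th coordinate with constants $a_i$ and $\tilde a_i$, then
\[
|\Cov(g(\mathbf X),\tilde g(\mathbf X))|\le\sum_{i,k}a_i\tilde a_k\Cov(X_i,X_k).
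\]
\end{lemma}

A symmetric function $\rho$ on $[a,b]^2$ has bounded Hardy-Krause variation if $\rho(\cdot,b)$ has bounded variation and the sum of the absolute rectangular increments of $\rho$ is bounded over all grids.

\begin{lemma}
(Aistleitner and Dick (2015); see also Beare (2009)) If such a function is left-continuous in each variable, there is a finite symmetric signed measure $\mu$ on $[a,b)^2$ with
\[
\mu([x,b)\times[y,b))=\rho(x,y)-\rho(x,b)-\rho(b,y)+\rho(b,b).
\]
\end{lemma}

From now on, $Y$, $Y_j$ and $Y_{j,r}$ ($j\in\mathbb Z$, $r\ge1$) are independent and uniform on $(0,1)$.

\begin{definition}
If $W_j=w(Y_j,Y_{j-1},\dots)$ for a measurable $w$, set
\[
W_j^{(m)}=w(Y_j,\dots,Y_{j-m},Y_{j,1},Y_{j,2},\dots).
\]
We call $\{W_j\}$ geometrically approximable if $E|W_0-W_0^{(m)}|\le C\kappa^m$ for all $m\ge0$.
\end{definition}

This is the geometric moment contraction of Wu and Shao (2004). The sequence $\{W_j^{(m)}\}$ is stationary and $m$-dependent, and has the same marginal law as $\{W_j\}$.

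\begin{lemma}
(Horv\'ath et al. (2013)) Let $W_j=w(Y_j,Y_{j-1},\dots)$ be centered and square integrable, with values in a separable Hilbert space. Suppose $\sum_m(E\|W_0-W_0^{(m)}\|^2)^{1/2}<\infty$. Then $n^{-1/2}\sum_{j=1}^nW_j$ converges in law to a centered Gaussian element with covariance $\sum_{j\in\mathbb Z}E(W_0\otimes W_j)$.
\end{lemma}

\begin{lemma}
Let $\{V_j\}$ be geometrically approximable, with $V_0$ uniform on $(0,1)$. Let $\gamma$ be a difference of two nondecreasing functions in $L^3(0,1)$. Then
\[
\|\gamma(V_0)-\gamma(V_0^{(m)})\|_2\le C\kappa^m,\qquad |\Cov(\gamma(V_0),\gamma(V_j))|\le C\kappa^{|j|}.\tag{2.1}
\]
\end{lemma}

\begin{proof}
For $u\in[0,1]$ and $\delta>0$,
\[
P\big(I(V_0\le u)\ne I(V_0^{(m)}\le u)\big)\le2\delta+\delta^{-1}E|V_0-V_0^{(m)}|.
\]
Optimizing in $\delta$ bounds the left side by some $\epsilon_m=C\kappa^m$, uniformly in $u$.

For the first inequality we may take $\gamma$ nondecreasing. Let $\gamma_M$ be its truncation at $\pm M$. Integration over the level sets of $\gamma_M$ gives $E|\gamma_M(V_0)-\gamma_M(V_0^{(m)})|^2\le4M^2\epsilon_m$. Also $\|\gamma-\gamma_M\|_2^2\le C/M$. The choice $M=\epsilon_m^{-1/3}$ proves the first inequality. The second follows because $V_j^{(j-1)}$ is independent of $V_0$ for $j\ge1$.
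\end{proof}

\begin{lemma}
For $b\in C_c^1(0,1)$ with $|b'|\le1/2$, let $T_b$ be the inverse of the map $u\mapsto u-b(u)$ of $(0,1)$ onto itself. Then $T_b$ is increasing and $2$-Lipschitz, and $T_b(Y)$ has density $1-b'$. For two such functions, $|T_b-T_{\tilde b}|\le2\|b-\tilde b\|_\infty$, and $b\le\tilde b$ implies $T_b\le T_{\tilde b}$.
\end{lemma}

\begin{proof}
The map $u-b(u)$ is a distribution function on $(0,1)$ with density between $1/2$ and $3/2$, and $T_b$ is its quantile function. This gives everything except the bound. If $u=T_b(y)$ and $\tilde u=T_{\tilde b}(y)$, then $|u-\tilde u|=|b(u)-\tilde b(\tilde u)|\le\frac12|u-\tilde u|+\|b-\tilde b\|_\infty$.
\end{proof}

\section{Limiting variance of non-monotone statistics under association}

The central result of this section is Theorem 3.5, which attains any prescribed value of $\Sigma_f$. We precede it with an approximate version that needs no regularity. We then prove a lower bound, and find the limit law of $U_n$ in the degenerate case.

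Given a nonnegative definite $d\times d$ matrix $\Sigma$, we use the smooth function
\[
\zeta(u)=\Sigma^{1/2}\big(\sqrt2\cos\pi u,\dots,\sqrt2\cos d\pi u\big)^{\top}.\tag{3.1}
\]
The vector $\zeta(Y)$ has mean zero and covariance matrix $\Sigma$.

\subsection{Attainable values}

\begin{theorem}
Let $F$ be any distribution function, and let $f:\R\to\R^d$ be square integrable with respect to $F$.
\begin{itemize}
\item[(i)] If $c$ is a monotone direction of $f$, then $c^\top\Sigma_fc\ge\Var(c\cdot f(X_0))$ for every stationary associated sequence with marginal $F$ for which $\Sigma_f$ exists.
\item[(ii)] If $f$ has no monotone direction, the matrices $\Sigma_f$ of stationary, finitely dependent, associated sequences with marginal $F$ are dense in the set of nonnegative definite matrices.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Each indicator $I(c\cdot f(X_j)>z)$ is almost surely a nondecreasing function of $X_j$. By Hoeffding's covariance identity, all the covariances $\Cov(c\cdot f(X_i),c\cdot f(X_j))$ are nonnegative.

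(ii) Consider the convex cone of vectors $-\int\varphi b'$, where $0\le b\in C_c^1(0,1)$. If it were not $\R^d$, it would lie in a half-space $\{z:c\cdot z\ge0\}$ with $c\ne0$. Then $c\cdot\varphi$ would have a nonnegative distributional derivative, and $c$ would be a monotone direction. So there are nonnegative $b_1,\dots,b_{2d}\in C_c^1(0,1)$ for which the vectors $v_k=-\int\varphi b_k'$ are the standard basis vectors and their negatives.

Fix $\Sigma$ and $\epsilon>0$. Choose an $\R^d$-valued polynomial $p$ with $\int_0^1p=0$ and $\|\varphi+p-\zeta\|_2<\epsilon$. Splitting each coordinate into two monotone parts, write $p=\sum_ka_kv_k$, where each $a_k$ is bounded and nondecreasing with mean zero.

Put $S_{j,k}=m^{-1}\sum_{r=1}^ma_k(Y_{j-r})$. Let $\bar S_{j,k}$ be obtained by truncating $S_{j,k}$ at $\pm m^{-1/4}$ and then subtracting the mean. For large $m$, Lemma 2.7 allows us to define
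\[
\beta_j=\sum_k\bar S_{j,k}b_k,\qquad V_j=T_{\beta_j}(Y_j),\qquad X_j=F^{-1}(V_j).
\]
Each $V_j$ is a nondecreasing function of $Y_{j-m},\dots,Y_j$. Its density is $1-E\beta_j'=1$. Hence $\{X_j\}$ is stationary, $m$-dependent and associated, with marginal $F$.

The conditional mean of $\varphi(V_j)$ given $\{Y_i,i<j\}$ is $\sum_k\bar S_{j,k}v_k$. Thus the variables $D_j=\varphi(V_j)-\varphi(Y_j)-\sum_k\bar S_{j,k}v_k$ are martingale differences, and
\begin{align*}
\varphi(V_j)-\zeta(Y_j)={}&D_j+\sum_k(\bar S_{j,k}-S_{j,k})v_k\\
&+\Big(\frac1m\sum_{r=1}^mp(Y_{j-r})-p(Y_j)\Big)+(\varphi+p-\zeta)(Y_j).\tag{3.2}
\end{align*}
We estimate the four terms in the seminorm $[W]=\limsup_nn^{-1/2}\|\sum_{j=1}^nW_j\|_2$.

First, $[D]\le\|\varphi(V_0)-\varphi(Y_0)\|_2$. Both $V_0$ and $Y_0$ are uniform, and $|V_0-Y_0|\le Cm^{-1/4}$. Approximating $\varphi$ in $L^2$ by uniformly continuous functions shows that $[D]\to0$ as $m\to\infty$.

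The second term is centered and $m$-dependent. Its seminorm is at most
\[
C\sqrt m\,\max_kP(|S_{0,k}|>m^{-1/4})^{1/2},
\]
which tends to zero by Hoeffding's inequality. The third term has bounded partial sums, so its seminorm is zero. The seminorm of the fourth is less than $\epsilon$.

For large $m$ we conclude that $|(c^\top\Sigma_fc)^{1/2}-(c^\top\Sigma c)^{1/2}|\le2\epsilon$ for every unit vector $c$.
\end{proof}

\begin{remark}
For $d=1$, the infimum of $\sigma_f^2$ over stationary associated sequences with marginal $F$ is therefore $\Var f(X_0)$ if $f$ is monotone, and $0$ otherwise. The size of the departure from monotonicity plays no role.
\end{remark}

\subsection{Exact attainment}

In this subsection $f$ is regular and has no monotone direction.

The idea is easiest to see for $d=1$ and $\Sigma=0$. Write $\varphi$ as a multiple of $g_1-g_2$ and keep two accounts. At time $j$ both are credited with the same increasing function of $Y_j$, and account $i$ is debited $g_i(V_j)$. A surplus in account $i$ pushes later observations upward within an interval on which $g_i$ increases. This feedback is monotone, and it keeps both balances tight. The sums of $g_1(V_j)$ and $g_2(V_j)$ then follow the same random walk, which cancels in their difference.

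\begin{lemma}
There exist $N\ge2$, vectors $w_1,\dots,w_N$ spanning $\R^d$ with $\sum_iw_i=0$, numbers $\lambda_k\ge1$, disjoint nondegenerate compact intervals $J_1,\dots,J_N\subset(0,1)$, and locally absolutely continuous real functions $g_1,\dots,g_N$ of mean zero, such that
\[
\varphi=\sum_ig_iw_i,\qquad |g_i'|\le C(1+|\varphi'|).
\]
Moreover, each $g_i$ is continuously differentiable on each $J_k$, and
\[
\delta_{ik}-\frac1{8N}\le\lambda_kg_i'\le\delta_{ik}\quad\text{on }J_k,\tag{3.3}
\]
where $\delta_{ik}$ is the Kronecker symbol.
\end{lemma}

\begin{proof}
Consider the convex cone generated by the vectors $\varphi'(u)$, with $u$ outside the exceptional finite set. It equals $\R^d$, since otherwise $c\cdot\varphi'\ge0$ almost everywhere for some $c\ne0$. Hence there are distinct points $u_1,\dots,u_N$ outside that set such that the vectors $v_k=\varphi'(u_k)$ already generate $\R^d$ as a cone.

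Write $-\sum_kv_k=\sum_k\alpha_kv_k$ with $\alpha_k\ge0$. Put $\lambda_k=1+\alpha_k$ and $w_k=\lambda_kv_k$. These vectors span $\R^d$ and sum to zero. Fix linear functionals $\ell_i$ with $z=\sum_i\ell_i(z)w_i$ for all $z\in\R^d$.

Choose polynomials $p_i$ of mean zero with $\lambda_kp_i'(u_k)=\delta_{ik}-1/(16N)$. The function $\varphi_0=\varphi-\sum_ip_iw_i$ satisfies $\varphi_0'(u_k)=v_k-w_k/\lambda_k=0$. Set $g_i=p_i+\ell_i(\varphi_0)$. Then $\sum_ig_iw_i=\varphi$, the bound on $|g_i'|$ holds, and $g_i'(u_k)=p_i'(u_k)$. By continuity, (3.3) holds on small enough intervals $J_k$ around the points $u_k$.
\end{proof}

We keep the functionals $\ell_i$ from this proof. For a sufficiently small $\epsilon\in(0,1)$, choose nonnegative $C^1$ functions $b_k$, supported in $J_k$, with $|b_k'|\le1/2$ and $\int b_k=\epsilon\lambda_k$. By (3.3),
\[
A_{ik}:=\int b_kg_i'=\epsilon(\delta_{ik}-B_{ik}),\qquad 0\le B_{ik}\le\frac1{8N}.\tag{3.4}
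\]
In particular, the matrix $A$ is invertible and its column sums are at least $7\epsilon/8$.

Let $R\ge1$, to be fixed in Lemma 3.4, and put $\tau(s)=\max(-1,\min(1,s/R))$. On vectors, $\tau$ acts coordinate-wise. For $q\in\R^N$, define $T(y,q)=T_b(y)$ with $b=\sum_k\tau(q_k)b_k$.

By Lemma 2.7, $T$ is nondecreasing in $y$ and in $q$. If $y$ lies in none of the $J_k$, then $T(y,q)=y$. If $y\in J_k$, then $T(y,q)$ lies in $J_k$ and depends on $q$ only through $q_k$. Since $\|b_k\|_\infty\le1/2$, it is $1$-Lipschitz in $q_k$.

For a constant $K_0$, put $\psi(y)=K_0(\tilde\varphi(y)+y)-K_0E(\tilde\varphi(Y)+Y)$. Define $\Psi:(0,1)\times\R^N\to\R^N$ by
\[
\Psi_i(y,q)=q_i+\psi(y)+\ell_i(\zeta(y))-g_i(T(y,q)).\tag{3.5}
\]

\begin{lemma}
The constant $K_0$ can be chosen, independently of $R$, so that $\Psi$ is coordinate-wise nondecreasing in $(y,q)$. Furthermore,
\begin{align*}
E\Psi(Y,q)&=q-A\tau(q),\tag{3.6}\\
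\sum_i(\Psi_i(y,q)-q_i)w_i&=\zeta(y)-\varphi(T(y,q)).\tag{3.7}
\end{align*}
\end{lemma}

\begin{proof}
The map $y\mapsto g_i(T(y,q))$ is locally absolutely continuous. Its derivative is bounded in absolute value by $2$ on each $J_k$, and by $C(1+|\varphi'(y)|)$ elsewhere. Since $\psi'=K_0(1+|\varphi'|)$ and $\zeta'$ is bounded, a large $K_0$ makes $\Psi_i$ nondecreasing in $y$ for all $q$ and $R$.

Monotonicity in $q$ is clear if $y$ lies in no $J_k$. Let $y\in J_k$. For $i\ne k$, the function $g_i$ is nonincreasing on $J_k$, so $-g_i(T(y,q))$ is nondecreasing in $q$. For $i=k$, the term $g_k(T(y,q))$ is a $1$-Lipschitz function of $q_k$ alone, so $q_k-g_k(T(y,q))$ is nondecreasing.

By Lemma 2.7 and integration by parts, $Eg_i(T(Y,q))=\sum_kA_{ik}\tau(q_k)$. This gives (3.6). Identity (3.7) follows from $\sum_iw_i=0$ and $\sum_ig_iw_i=\varphi$.
\end{proof}

Let $Q_n^q$ be the Markov chain given by $Q_0^q=q$ and $Q_{n+1}^q=\Psi(Y_n,Q_n^q)$. Write $|\cdot|_1$ for the $\ell^1$ norm. The weighted distance in the next proof is a device of Hairer et al. (2011).

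\begin{lemma}
There are $t>0$, $R\ge1$, $\alpha\in(0,1)$ and $C_0<\infty$ such that the function
\[
L(q)=\sum_i\big(e^{t(q_i-R/2)}+e^{t(-q_i-R/2)}\big)
\]
satisfies, for all $q,\tilde q\in\R^N$ and $n\ge0$,
\begin{align*}
EL(\Psi(Y,q))&\le\alpha L(q)+C_0,\tag{3.8}\\
E|Q_n^q-Q_n^{\tilde q}|_1^{1/2}&\le C\kappa^n\big(1+L(q)+L(\tilde q)\big).\tag{3.9}
\end{align*}
\end{lemma}

\begin{proof}
Let $\Delta_i=\Psi_i(Y,q)-q_i$. Then $|\Delta_i|\le\Xi:=C(1+|\tilde\varphi(Y)|)$, with $C$ independent of $q$ and $R$. By regularity, we can choose $t\in(0,1)$ with $Ee^{t\Xi}<\infty$ and $tE(\Xi^2e^{t\Xi})\le\epsilon/4$.

If $\pm q_i\ge R/2$, then (3.4) and (3.6) give $\pm E\Delta_i\le-\epsilon(1/2-1/8)$. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ then yields
\[
Ee^{\pm t\Delta_i}\le1-t\epsilon/4=:\alpha.
\]
If $\pm q_i<R/2$, the corresponding term of $L(\Psi(Y,q))$ has mean at most $Ee^{t\Xi}$. This proves (3.8) with $C_0=2NEe^{t\Xi}$.

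None of $t$, $\alpha$, $C_0$ depends on $R$. Put $M_0=4C_0/(1-\alpha)$, and fix $R\ge1$ with $e^{tR/2}\ge M_0$. Then $L(q)<M_0$ implies $q\in[-R,R]^N$.

Suppose now that $q\le\tilde q$ coordinate-wise. Set $\delta=|\tilde q-q|_1$ and $M=L(q)+L(\tilde q)$. Let $\delta'$ and $M'$ be the same quantities after one step of both chains. The order is preserved by Lemma 3.3, so (3.6) gives
\[
E\delta'=\delta-\sum_k\Big(\sum_iA_{ik}\Big)\big(\tau(\tilde q_k)-\tau(q_k)\big)\le\delta.
\]
Also $EM'\le\alpha M+2C_0$. Choose $\eta>0$ with $(1-\epsilon/(2R))(1+2\eta C_0)<1$.

If $M<M_0$, both points lie in $[-R,R]^N$, where $\tau$ is linear. Therefore
\[
E\delta'\le\Big(1-\frac{\epsilon}{2R}\Big)\delta,\qquad E(1+\eta M')\le(1+2\eta C_0)(1+\eta M).
\]
If $M\ge M_0$, then $EM'\le(1+\alpha)M/2$, and therefore
\[
E(1+\eta M')\le\frac{1+\eta(1+\alpha)M_0/2}{1+\eta M_0}\,(1+\eta M).
\]
In both cases the Cauchy-Schwarz inequality gives
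\[
E\sqrt{\delta'(1+\eta M')}\le\kappa\sqrt{\delta(1+\eta M)}
\]
with a fixed $\kappa<1$. Iterating this and using $\delta\le CM$ proves (3.9) for ordered pairs.

For a general pair, compare each point with the coordinate-wise maximum $q\vee\tilde q$, and use $L(q\vee\tilde q)\le L(q)+L(\tilde q)$.
\end{proof}

We can now state the main theorem.

\begin{theorem}
Let $f:\R\to\R^d$ be regular and have no monotone direction. Let $\Sigma$ be any nonnegative definite matrix. Then there is a geometrically approximable sequence $\{V_j\}$ of uniform random variables with the following properties.
\begin{itemize}
\item[(i)] The sequence $X_j=F^{-1}(V_j)$ is stationary and associated, with marginal $F$. So is $F^{-1}(V_j^{(m)})$, for each $m$.
\item[(ii)] There is a stationary sequence $G_j=g(Y_{j-1},Y_{j-2},\dots)$, with $Ee^{s|G_0|}<\infty$ for some $s>0$, such that almost surely
\[
f(X_j)-\int f\,dF=\zeta(Y_j)+G_j-G_{j+1}.\tag{3.10}
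\]
Consequently $\Sigma_f=\Sigma$. If $\Sigma=0$, the variances of the sums $\sum_{j=1}^nf(X_j)$ are bounded.
\item[(iii)] If $\int|x|^3dF<\infty$, then $\Cov(X_0,X_j)\le C\kappa^{|j|}$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the backward construction of Loynes (1962). Let $Q_j^{[n]}$ be the state at time $j$ of the chain started from $0$ at time $j-n$ and driven by $Y_{j-n},\dots,Y_{j-1}$. By (3.8), $\sup_nEL(Q_j^{[n]})<\infty$. Conditioning on $Y_{j-n-1}$ and applying (3.9), we get
\[
E|Q_j^{[n+1]}-Q_j^{[n]}|_1^{1/2}\le C\kappa^n.
\]
So $Q_j^{[n]}$ converges almost surely to a function $Q_j$ of $Y_{j-1},Y_{j-2},\dots$. The sequence $\{Q_j\}$ is stationary, and $EL(Q_0)<\infty$ by Fatou's lemma. Since $\Psi$ is continuous in $q$, we have $Q_{j+1}=\Psi(Y_j,Q_j)$. Define
\[
V_j=T(Y_j,Q_j),\qquad G_j=\sum_iQ_{j,i}w_i.
\]

We first identify the marginal law. The vectors $Q_0$ and $Q_1$ are integrable and have the same mean, so (3.6) gives $AE\tau(Q_0)=0$. As $A$ is invertible, $E\tau(Q_0)=0$. By Lemma 2.7, the density of $V_0$ is
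\[
1-\sum_kE\tau(Q_{0,k})\,b_k'=1.
\]

Next, $Q_0$ and $Q_0^{(m)}$ result from the same $m$ steps, driven by $Y_{-m},\dots,Y_{-1}$. Their initial states are independent of these variables, and each has the law of $Q_0$. Hence (3.9) gives
\[
E|Q_0-Q_0^{(m)}|_1^{1/2}\le C\kappa^m.\tag{3.11}
\]
Since $|V_0-V_0^{(m)}|\le\min(1,|Q_0-Q_0^{(m)}|_1)$, the sequence $\{V_j\}$ is geometrically approximable.

By Lemma 3.3, $T(Y_j,Q_j^{[n]})$ is a nondecreasing function of $Y_{j-n},\dots,Y_j$. It converges almost surely to $V_j$. Thus $\{V_j\}$ is associated, by Lemma 2.1. The same argument applies to $\{V_j^{(m)}\}$, and (i) follows.

Identity (3.10) is (3.7) evaluated at $(Y_j,Q_j)$. The exponential moment comes from $EL(Q_0)<\infty$. Summing (3.10) over $j$ proves the rest of (ii). Finally, (iii) is Lemma 2.6 with $\gamma=F^{-1}$.
\end{proof}

\begin{remark}
The one-step dependence can be made as weak as we please. Given $\eta\in(0,1/2)$, take $|b_k'|\le\eta$. The conditional law of $X_j$ given the whole past then has a density with respect to $F$ that lies between $1-\eta$ and $1+\eta$.
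\end{remark}

\begin{remark}
Some regularity is necessary. Let $F$ be uniform on $(0,1)$ and let $f$ be the indicator of $[1/3,2/3]$. Then $\sigma_f^2>0$ for every stationary associated sequence with marginal $F$ and exponentially decaying covariances.

Indeed, smoothing $f$ at scale $\delta$ and using Lemma 2.2 gives
\[
|\Cov(f(X_0),f(X_j))|\le C\big(\delta+\delta^{-2}\Cov(X_0,X_j)\big),
\]
so these covariances also decay exponentially. If $\sigma_f^2=0$, the centered partial sums are therefore bounded in $L^2$. By Leonov (1961), $f(X_j)-1/3=G_j-G_{j+1}$, where the $G_j$ are the shifts of a function of the sequence. Then $e^{2\pi iG_0}$ is an eigenfunction of the shift with eigenvalue $e^{2\pi i/3}$. But Lemma 2.2, applied to Lipschitz functions of finitely many coordinates, shows that the shift is mixing, a contradiction. This eigenvalue obstruction is classical; see Hal\'asz (1976) and Aizenman et al. (2001).
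\end{remark}

\subsection{A lower bound}

We next show that the decay in Theorem 3.5(iii) cannot in general be faster than exponential. Under association, a run of $n$ large observations has probability at least exponential in $-n$. For $\sigma_f^2$ to vanish, the effect of such a run must be offset by observations at a distance of order $n$.

\begin{theorem}
Let $F$ have finite variance. Let $f:\R\to\R$ be Lipschitz and bounded below, and suppose that $\inf_{x\ge x_0}f(x)>\int f\,dF$ for some $x_0$ with $F(x_0)<1$. Then there is $K=K(f,F)\in(0,\infty)$ such that, for every stationary associated sequence with marginal $F$ and every integer $r\ge1$,
\[
\sum_{j>r}\Cov(X_0,X_j)\le e^{-Kr}\quad\Longrightarrow\quad\sigma_f^2\ge e^{-Kr}.\tag{3.12}
\]
\end{theorem}

\begin{proof}
We may assume $\int f\,dF=0$. Choose positive constants $c,M,a$ such that $f\ge c$ on $[x_0,\infty)$, $f\ge-M$ everywhere, and $f$ is $a$-Lipschitz. Fix an integer $s$ with $cs\ge2M+2$, and put $n=sr$. Let
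\[
\omega(x)=\min(1,(x-x_0)_+),\qquad p=E\omega(X_0)>0,\qquad\Phi_k=\prod_{i=1}^n\omega(X_{k+i}).
\]
Association gives $E\Phi_0\ge p^n$, by induction on the number of factors. Write $\Theta$ for the sum in (3.12), and assume that
\[
\Theta\le\min\big(1,\,p^{sr}/(2as)\big).\tag{3.13}
\]
Since $\Phi_0$ is $1$-Lipschitz in each coordinate, Lemma 2.2 shows that all the covariance series below converge absolutely.

Consider $\Gamma=\sum_{j\in\mathbb Z}E(\Phi_0f(X_j))$. For $1\le j\le n$ we have $\Phi_0f(X_j)\ge c\Phi_0$, because $\Phi_0=0$ unless $X_j>x_0$. For the $2r$ other indices within distance $r$ of $\{1,\dots,n\}$, we use $\Phi_0f(X_j)\ge-M\Phi_0$. By Lemma 2.2, the remaining terms have total absolute value at most $2an\Theta$. Hence
\[
\Gamma\ge(cn-2Mr)E\Phi_0-2an\Theta\ge2rp^n-rp^n=rp^n.
\]
Lemma 2.2 also gives
\[
\sigma_\Phi^2:=\sum_k\Cov(\Phi_0,\Phi_k)\le n^2\big((2r+1)\Var X_0+2\Theta\big)\le C_1r^3,
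\]
where $C_1$ depends only on $f$ and $F$.

Apply the Cauchy-Schwarz inequality to the covariance of $\sum_{k=1}^l\Phi_k$ and $\sum_{k=1}^lf(X_k)$, divide by $l$, and let $l\to\infty$. We obtain $\Gamma^2\le\sigma_\Phi^2\sigma_f^2$, so that
\[
\sigma_f^2\ge p^{2sr}/(C_1r).
\]
It remains to take $K$ so large that, for all $r\ge1$, the number $e^{-Kr}$ is at most this bound and at most the right side of (3.13).
\end{proof}

\begin{remark}
Since $\{-X_j\}$ is also associated, the hypothesis may be imposed on a left half-line instead. It cannot simply be dropped. For independent fair bits $\varepsilon_j$, the sequence $X_j=\varepsilon_j+2\varepsilon_{j-1}$ is associated and $1$-dependent, and $\varepsilon_j-\varepsilon_{j-1}$ is a function of $X_j$. That function equals its mean at both ends of the support.
\end{remark}

\subsection{Limiting distribution in the degenerate case}

Put $\chi_x(s)=I(x\le s)-F(s)$. We consider kernels for which
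\[
h^{(2)}(x,y)=\mathcal B(\chi_x,\chi_y)\quad\text{for $x,y$ in the support of }F.\tag{3.14}
\]
Here $\mathcal B$ is a bounded symmetric bilinear form on $L^2(\nu)$, and $\nu([x,y))=\Lambda(y)-\Lambda(x)$ for a nondecreasing function $\Lambda$ with $\int|\Lambda|^3dF<\infty$. Representations of this kind are used by Dehling and Taqqu (1989) and Beutner and Z\"ahle (2014).

If $F$ is supported in $[a,b]$, every kernel of bounded Hardy-Krause variation as in Lemma 2.3 satisfies (3.14). Indeed, functions of one variable do not contribute to $h^{(2)}$, so we may take $\mathcal B(z,\tilde z)=\iint z(s)\tilde z(t)\,\mu(ds,dt)$. This form is bounded on $L^2(\nu)$, where $\nu$ is the marginal of $|\mu|$, a finite measure.

\begin{theorem}
Suppose that $\rho$ satisfies (3.14), and that $\rho_1$ is regular and not monotone. Let $\{X_j\}$ be the sequence of Theorem 3.5 for $f=\rho_1$ and $\Sigma=0$. Then $\sigma_U^2=0$, and
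\[
n(U_n-\theta)\xrightarrow{\mathcal L}2(G-G')+\mathcal B(Z,Z)+\theta-E\rho(X_0,X_0).\tag{3.15}
\]
Here $G$, $G'$ and $Z$ are independent, $G$ and $G'$ have the law of $G_0$, and $Z$ is a centered Gaussian element of $L^2(\nu)$ with covariance kernel $\sum_{j\in\mathbb Z}\Cov(I(X_0\le s),I(X_j\le t))$. The limit is not a constant.
\end{theorem}

\begin{proof}
Lemma 2.6 applies to $\varphi=(\tilde\varphi+\varphi)-\tilde\varphi$. So the series (1.2) converges absolutely, and its sum is $\sigma_f^2=0$.

Let $\xi_j=\chi_{X_j}$ and $Z_n=n^{-1/2}\sum_{j=1}^n\xi_j$. In $L^2(\nu)$ we have $\|\chi_x-\chi_y\|^2=|\Lambda(x)-\Lambda(y)|$. Thus $\xi_0$ is centered with $E\|\xi_0\|^2\le E|\Lambda(X_0)|$. Lemma 2.6, with $\gamma=\Lambda\circ F^{-1}$, gives $E\|\xi_0-\xi_0^{(m)}\|^2\le C\kappa^m$. By Lemma 2.5, $Z_n$ converges in law to $Z$.

Take $m=\lfloor n^{1/4}\rfloor$ and $Z_n'=n^{-1/2}\sum_{j=m+1}^{n-m}\xi_j^{(m)}$. The variables $G_1$, $Z_n'$ and $G_{n+1}^{(m)}$ depend on disjoint sets of the underlying uniform variables, so they are independent. Moreover,
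\[
E\|Z_n-Z_n'\|\le C(mn^{-1/2}+n^{1/2}\kappa^m)\to0,
\]
and $G_{n+1}-G_{n+1}^{(m)}\to0$ in probability by (3.11). Hence $(G_1,Z_n,G_{n+1})$ converges in law to $(G,Z,G')$.

By (1.1) and (3.10), $n(U_n-\theta)=2(G_1-G_{n+1})+nH_n^{(2)}$. By (3.14),
\[
nH_n^{(2)}=\frac n{n-1}\Big(\mathcal B(Z_n,Z_n)-\frac1n\sum_{j=1}^n\mathcal B(\xi_j,\xi_j)\Big).\tag{3.16}
\]
The ergodic theorem shows that the last average converges to $Eh^{(2)}(X_0,X_0)=E\rho(X_0,X_0)-\theta$. Now (3.15) follows from the continuous mapping theorem.

If the limit were constant, then $G_0$ would be constant. By (3.10), $\rho_1(X_0)$ would then be constant, although $\rho_1$ is not monotone.
\end{proof}

\begin{remark}
The treatment of (3.16) uses only geometric approximability. Under (3.14), we therefore have $H_n^{(2)}=O_P(1/n)$ for every sequence provided by Theorem 3.5, whatever $f$ and $\Sigma$ are.
\end{remark}

\section{Applications}

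\subsection{\emph{Gini's mean difference}}

Let $\rho(x,y)=|x-y|$. Then $\rho_1(x)=E|x-X_0|$ is convex and $1$-Lipschitz, with right derivative $2F(x)-1$. Let $v_m(F)$ be the infimum of $\sigma_U^2$ over all stationary $m$-dependent associated sequences with marginal $F$.

\begin{theorem}
Let $U_n$ be Gini's mean difference.
\begin{itemize}
\item[(i)] Suppose that $F$ has finite variance and $\Var\rho_1(X_0)>0$. There is $K=K(F)<\infty$ such that $\sigma_U^2>0$ for every stationary associated sequence with marginal $F$ and $\Cov(X_0,X_j)=O(e^{-aj})$ for some $a>K$.
\end{itemize}
Suppose further that $F$ is concentrated on an open interval, on which it has a positive continuous density, and that $\int e^{t|x|}dF<\infty$ for some $t>0$.
\begin{itemize}
\item[(ii)] There is a stationary associated sequence with marginal $F$ and $\Cov(X_0,X_j)=O(e^{-aj})$ for some $a>0$, for which $\sigma_U^2=0$ and
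\[
n(U_n-\theta)\xrightarrow{\mathcal L}\theta+2(G-G')-2\int_\R Z(s)^2\,ds.
\]
Here $G$, $G'$ and $Z$ are as in Theorem 3.7. The limit is neither constant nor normal.
\item[(iii)] There are positive constants $c$ and $C$ such that $e^{-Km}\le v_m(F)\le Ce^{-cm}$ for all $m\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The variable $h^{(1)}(X_0)$ is centered and not constant, so $P(h^{(1)}(X_0)>c)>0$ for some $c>0$. The function $h^{(1)}$ is convex and tends to infinity at $\pm\infty$. Hence $\{h^{(1)}\le c\}$ is a nonempty compact interval, and one of the two complementary half-lines has positive probability. Theorem 3.6 applies, after a reflection if necessary. If $a>K$, the hypothesis of (3.12) holds for large $r$.

(ii) The quantile function is continuously differentiable, and for $f=\rho_1$ we have
\[
\varphi'(u)=(2u-1)(F^{-1})'(u),\qquad|\tilde\varphi(u)|\le|F^{-1}(u)-F^{-1}(1/2)|.
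\]
So $\rho_1$ is regular and not monotone. From $|x-y|=\int(\chi_x-\chi_y)^2ds$ we obtain
\[
h^{(2)}(x,y)=-2\int\chi_x(s)\chi_y(s)\,ds.
\]
This is (3.14) with $\Lambda(x)=x$. Theorems 3.5 and 3.7 give the sequence and the limit.

By association, the covariance kernel of $Z$ is at least $F(\min(s,t))-F(s)F(t)$, so $Z$ is not identically zero. Thus $\int Z^2$ is nonnegative and not constant, and in particular not normal. By Cram\'er's decomposition theorem, the limit is not normal either.

(iii) The lower bound is (3.12) with $r=m$. For the upper bound, let $\{V_j\}$ be the uniform sequence behind (ii). By Theorem 3.5(i), the sequence $F^{-1}(V_j^{(m)})$ is admissible in the definition of $v_m(F)$. Since $\sum_jE(\varphi(V_0)\varphi(V_j))=0$, we get
\[
v_m(F)\le\sum_{|j|\le m}\Big|E\big(\varphi(V_0^{(m)})\varphi(V_j^{(m)})-\varphi(V_0)\varphi(V_j)\big)\Big|+\sum_{|j|>m}\big|E(\varphi(V_0)\varphi(V_j))\big|.
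\]
By (2.1) and the Cauchy-Schwarz inequality, the right side is at most $C(2m+1)\kappa^m$.
\end{proof}

\begin{remark}
For uniform $F$, the sequence in (ii) meets every hypothesis of Theorem 4.1 of Garg and Dewan (2015). The condition $\sigma_U^2>0$ must therefore be added to that theorem. Their simulations are not affected, because the models used are finitely dependent and so fall under (i).
\end{remark}

\subsection{\emph{Other measures of dispersion}}

Let $F$ be standard normal, and take $f(x)=(\rho_1(x),x^2,|x|)$, with $\rho_1$ as in Section 4.1. This function is regular. Its coordinates are even and linearly independent modulo constants. As a nondecreasing even function is constant, $f$ has no monotone direction. Apply Theorem 3.5 with $\Sigma=0$. We obtain one associated sequence of standard normal variables for which Gini's mean difference, the sample variance and $n^{-1}\sum_{j=1}^n|X_j|$ all have error $O_P(1/n)$. For the first statistic we use Remark 3.5, and for the second the bound $E\bar X_n^2=O(1/n)$.

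Statistics that can be degenerate separately need not be degenerate together. For distinct $a$ and $b$, Theorem 3.5 applies to each of $(x-a)^2$ and $(x-b)^2$. Their difference is monotone and not constant, so by Theorem 3.1(i) the two limiting variances never vanish together.

Finally, let $F$ be as in Theorem 4.1(ii) and concentrated on $(0,\infty)$, with mean $\mu_F$. The Gini index $\theta/(2\mu_F)$ lies in $(0,1)$ and is estimated by $U_n/(2\bar X_n)$. The function $f(x)=2\rho_1(x)-\theta x/\mu_F$ is regular, and its derivative $4F(x)-2-\theta/\mu_F$ changes sign. By (1.1),
\[
U_n-\frac{\theta}{\mu_F}\bar X_n=\frac1n\sum_{j=1}^n\big(f(X_j)-Ef(X_0)\big)+H_n^{(2)}.
\]
Theorem 3.5 and Remark 3.5 thus give an associated sequence with marginal $F$ for which the sample Gini index has error $O_P(1/n)$.

\section{Conclusions}

Association keeps the limiting variance of a U-statistic away from zero exactly when the Hoeffding projection is monotone and not constant. For a regular non-monotone projection, every nonnegative value occurs. Theorems 3.1, 3.5 and 3.6 involve only the projection, so they apply to kernels of any degree.

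For Gini's mean difference and the marginals of Theorem 4.1(ii), there is a critical exponential rate of covariance decay in $(0,\infty)$. Degeneracy is possible below this rate and impossible above it. We have not determined its value. Nor have we decided which step functions can have zero limiting variance when the covariances are only assumed summable.

\section*{References}
{\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adams, T., Rosenblatt, J. (2023). Existence and non-existence of solutions to the coboundary equation for measure-preserving systems. \emph{Ergodic Theory Dynam. Systems} 43. arXiv:1902.09045.
\item Aistleitner, C., Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma-Hlawka inequality. \emph{Acta Arith.} 167, 143--171.
\item Aizenman, M., Goldstein, S., Lebowitz, J.L. (2001). Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems. \emph{J. Stat. Phys.} 103, 601--618.
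\item Beare, B.K. (2009). A generalization of Hoeffding's lemma, and a new class of covariance inequalities. \emph{Statist. Probab. Lett.} 79, 637--642.
\item Beutner, E., Z\"ahle, H. (2012). Deriving the asymptotic distribution of U- and V-statistics of dependent data using weighted empirical processes. \emph{Bernoulli} 18, 803--822.
\item Beutner, E., Z\"ahle, H. (2014). Continuous mapping approach to the asymptotics of U- and V-statistics. \emph{Bernoulli} 20, 846--877.
\item Dehling, H., Taqqu, M.S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. \emph{Ann. Statist.} 17, 1767--1783.
\item Dewan, I., Prakasa Rao, B.L.S. (2002). Central limit theorem for U-statistics of associated random variables. \emph{Statist. Probab. Lett.} 57, 9--15.
\item Esary, J.D., Proschan, F., Walkup, D.W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.
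\item Garg, M., Dewan, I. (2015). On asymptotic behavior of U-statistics for associated random variables. arXiv:1501.00868.
\item Garg, M., Dewan, I. (2018a). On limiting distribution of U-statistics based on associated random variables. \emph{Statist. Probab. Lett.} 132, 7--16.
\item Garg, M., Dewan, I. (2018b). Testing for exponentiality for stationary associated random variables. arXiv:1809.01223.
\item Hairer, M., Mattingly, J.C., Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 223--259.
\item Hal\'asz, G. (1976). Remarks on the remainder in Birkhoff's ergodic theorem. \emph{Acta Math. Acad. Sci. Hungar.} 28, 389--395.
\item Horv\'ath, L., Kokoszka, P., Reeder, R. (2013). Estimation of the mean of functional time series and a two-sample problem. \emph{J. R. Stat. Soc. Ser. B} 75, 103--122.
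\item Kwapie\'n, S. (1984). Linear functionals invariant under measure preserving transformations. \emph{Math. Nachr.} 119, 175--179.
\item Leonov, V.P. (1961). On the dispersion of time-dependent means of a stationary stochastic process. \emph{Theory Probab. Appl.} 6, 87--93.
\item Loynes, R.M. (1962). The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58, 497--520.
\item Newman, C.M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes Monogr. Ser. 5, 127--140.
\item Wu, W.B., Shao, X. (2004). Limit theorems for iterated random functions. \emph{J. Appl. Probab.} 41, 425--436.
\end{list}}

\end{document}
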